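# A short convergence proof for the inertial projection and contraction method for pseudomonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article gives a short, self-contained proof of the theorem of Tian and Xu that their inertial projection and contraction method converges strongly to the minimum-norm solution of a solvable variational inequality in a real Hilbert space. The operator is assumed to be Lipschitz continuous on the whole space, and pseudomonotone and sequentially weakly continuous on the feasible set. The algorithm and its parameter conditions are unchanged. The proof consists of one recursive inequality and one weak compactness argument. It needs no preliminary bound on the iterates, no case analysis of the error sequence, and no convexity of the solution set.

**MSC:** 47H05; 47J25; 65K15

**Keywords:** Variational inequality; Projection and contraction method; Inertial method; Pseudomonotone operator; Minimum-norm solution

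## 1 Introduction

Throughout, $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, the set $\Omega\subset H$ is nonempty, closed and convex, and $P_\Omega$ is the metric projection onto it. Given $A:H\to H$, the variational inequality problem asks for $x^*\in\Omega$ with

$$\langle Ax^*,x-x^*\rangle\ge 0,\quad \forall x\in\Omega. \tag{1.1}$$

We write $VI(\Omega,A)$ for its solution set.

For any $\tau>0$, the solutions are the fixed points of $P_\Omega(I-\tau A)$, but iterating this map can fail even when $A$ is monotone and Lipschitz continuous. Korpelevich's extragradient method [1] repairs this with a second projection. The projection and contraction method of He [2] and Sun [3] uses an explicit correction instead:

$$\begin{cases} y_n=P_\Omega(x_n-\tau_nAx_n),\\ d_n=x_n-y_n-\tau_n(Ax_n-Ay_n),\\ x_{n+1}=x_n-\alpha\eta_nd_n,\end{cases} \tag{1.2}$$

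where $\alpha\in(0,2)$ and $\eta_n\|d_n\|^2=\langle x_n-y_n,d_n\rangle$.

In infinite dimensions, the standard theorems for these methods give weak convergence. Later variants add a vanishing pull toward the origin to obtain strong convergence, often together with the inertial step of Alvarez and Attouch [4]; see Cholamjiak, Thong and Cho [5]. In 2021, Tian and Xu [6, Theorem 3.4] proved strong convergence of such a variant, recalled below as Algorithm 1, for pseudomonotone, Lipschitz continuous and sequentially weakly continuous operators.

Their proof first bounds the iterates. It then derives two recursive estimates and treats two cases, one of them through Maingé's lemma [7]. Weak cluster points are identified by the perturbation argument of Vuong [8] (see also [9]), followed by Minty's lemma. The shortest treatments of related algorithms known to us, such as that of Tan and Qin [10], move the case distinction into the lemma of Saejung and Yotkaew [11] and keep the other steps.

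In this paper, we remove the boundedness step and the case distinction, and we replace the perturbation argument by a few lines. For a solution $p$ of least norm and a constant $c>0$, we show that

$$\|x_{n+1}-p\|^2\le\Big(1-\frac{\alpha_n}{2}\Big)\|x_n-p\|^2+\alpha_n\big(\|p\|^2-r_n+o(1)\big),\qquad r_n=(1-o(1))\|w_n\|^2+\frac{c\|d_n\|^2}{\alpha_n}.$$

Here $w_n$ is the extrapolated point, $d_n$ is the direction in (1.2) computed at $w_n$, and $\alpha_n\to0$ is the weight of the pull toward the origin. An upper bound on $r_n$ along a subsequence both bounds $w_n$ and forces $d_n\to0$. It therefore produces a solution whose squared norm obeys the same bound. Hence $\liminf r_n\ge\|p\|^2$, and convergence follows.

Several ingredients come from earlier work.

- Moving the residual, divided by $\alpha_n$, into the error term of Xu's lemma [12] is a known device; see, for instance, Yao, Liou and Postolache [13].
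- A difference of squared distances to the anchor, used in place of an inner product, is familiar from Halpern's iteration in CAT(0) spaces [14].
- Lemma 2.2 adapts Minty's line segment argument [15].
- Lemmas 3.1 and 3.2 are forms of the standard one-step estimates in [2, 3, 6].

The simplification comes from combining the first two ideas in the single quantity $r_n$, and from the direct proof of Lemma 2.2.

Section 2 proves two auxiliary lemmas, Sect. 3 proves the theorem, and Sect. 4 compares the argument with earlier ones.

## 2 Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. We use the following textbook facts. Bounded sequences have weakly convergent subsequences, closed convex sets are weakly closed, and the norm is weakly lower semicontinuous. Moreover,

$$\|(1-t)u+tv\|^2=(1-t)\|u\|^2+t\|v\|^2-t(1-t)\|u-v\|^2,\quad \forall u,v\in H,\ t\in\mathbb R, \tag{2.1}$$

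$$\langle u-P_\Omega u,\,x-P_\Omega u\rangle\le0,\quad \forall u\in H,\ x\in\Omega. \tag{2.2}$$

**Definition 2.1** We call $A:H\to H$

(i) *$L$-Lipschitz continuous*, where $L>0$, if $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y\in H$;

(ii) *pseudomonotone on $\Omega$* if, for $x,y\in\Omega$, the inequality $\langle Ay,x-y\rangle\ge0$ implies $\langle Ax,x-y\rangle\ge0$;

(iii) *sequentially weakly continuous on $\Omega$* if $y_n\in\Omega$ and $y_n\rightharpoonup q$ imply $Ay_n\rightharpoonup Aq$.

**Lemma 2.2** *Let $A$ be pseudomonotone and sequentially weakly continuous on $\Omega$. If $y_n\in\Omega$, $y_n\rightharpoonup q$ and*

$$\liminf_{n\to\infty}\langle Ay_n,x-y_n\rangle\ge0,\quad\forall x\in\Omega, \tag{2.3}$$

*then $q\in VI(\Omega,A)$.*

*Proof* We have $q\in\Omega$. Suppose that $\langle Aq,x-q\rangle<0$ for some $x\in\Omega$. For $t\in(0,1)$, put $v_t=q+t(x-q)\in\Omega$. Then

$$\langle Ay_n,v_t-y_n\rangle=\langle Ay_n,x-y_n\rangle-(1-t)\langle Ay_n,x-q\rangle.$$

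By (2.3) and $Ay_n\rightharpoonup Aq$, the right side is positive for large $n$. For these $n$, pseudomonotonicity gives $\langle Av_t,v_t-y_n\rangle\ge0$. Letting $n\to\infty$ and dividing by $t$, we get $\langle Av_t,x-q\rangle\ge0$. Letting $t\to0$ gives $\langle Aq,x-q\rangle\ge0$, a contradiction. □

**Lemma 2.3** (Xu [12]) *Let $\xi_n\ge0$, $s_n\in(0,1)$ and $\delta_n\in\mathbb R$ satisfy $\xi_{n+1}\le(1-s_n)\xi_n+s_n\delta_n$. If $\sum s_n=\infty$ and $\limsup\delta_n\le0$, then $\xi_n\to0$.*

*Proof* Given $\delta>0$, choose $N$ with $\delta_n\le\delta$ for $n\ge N$. For such $n$ we have $\xi_{n+1}-\delta\le(1-s_n)(\xi_n-\delta)$. Hence $\xi_{n+1}-\delta\le\xi_N\prod_{k=N}^n(1-s_k)\to0$, and so $\limsup\xi_n\le\delta$. □

## 3 Main results

We study the following method from [6].

**Algorithm 1** Fix $\gamma>0$, $l,\mu,\theta\in(0,1)$, $\alpha\in(0,2)$ and $x_0,x_1\in\Omega$. For $n\ge1$, set

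$$\begin{cases} w_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=P_\Omega(w_n-\tau_nAw_n),\\ d_n=w_n-y_n-\tau_n(Aw_n-Ay_n),\\ z_n=w_n-\alpha\eta_nd_n,\\ x_{n+1}=(1-\alpha_n-\beta_n)w_n+\beta_nz_n,\end{cases} \tag{3.1}$$

with parameters subject to these conditions:

(a) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(b) $\epsilon_n\ge0$ and $\epsilon_n/\alpha_n\to0$;

(c) $0\le\theta_n\le\theta$ and $\theta_n\|x_n-x_{n-1}\|\le\epsilon_n$;

(d) $\tau_n$ is the largest $\tau\in\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which $y=P_\Omega(w_n-\tau Aw_n)$ satisfies $\tau\|Aw_n-Ay\|\le\mu\|w_n-y\|$;

(e) $\eta_n=\langle w_n-y_n,d_n\rangle/\|d_n\|^2$ if $d_n\ne0$, and $\eta_n=0$ otherwise;

(f) $\beta_n\in[a,b]\subset(0,1)$.

In this section, $A:H\to H$ is $L$-Lipschitz continuous, and it is pseudomonotone and sequentially weakly continuous on $\Omega$. Theorem 3.4 of [6] writes $A:\Omega\to H$, but $w_n$ may lie outside $\Omega$. We therefore take $A$ to be defined and Lipschitz continuous on $H$, as in the problem statement and Definition 2.2 of [6]. The weak continuity on bounded sets assumed there implies ours, because weakly convergent sequences are bounded.

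**Lemma 3.1** *The search in (d) terminates, and $\tau_n\ge\min\{\gamma,\mu l/L\}$.*

*Proof* Every trial value $\tau\le\mu/L$ is accepted. So the search terminates, and either $\tau_n=\gamma$ or the rejected value $\tau_n/l$ exceeds $\mu/L$. □

**Lemma 3.2** *For all $n\ge1$, $x\in\Omega$ and $p\in VI(\Omega,A)$,*

$$(1-\mu)\|w_n-y_n\|\le\|d_n\|, \tag{3.2}$$

$$\langle d_n,x-y_n\rangle\le\tau_n\langle Ay_n,x-y_n\rangle, \tag{3.3}$$

$$\|z_n-p\|^2\le\|w_n-p\|^2-\frac{\alpha(2-\alpha)}{4}\|d_n\|^2. \tag{3.4}$$

*Proof* Condition (d) gives $\|d_n-(w_n-y_n)\|\le\mu\|w_n-y_n\|$, which implies (3.2). Squaring the same inequality and using $\mu<1$ gives $\|d_n\|^2\le2\langle w_n-y_n,d_n\rangle$. Thus $\eta_n\ge1/2$ whenever $d_n\neq0$.

Since $w_n-\tau_nAw_n-y_n=d_n-\tau_nAy_n$, inequality (3.3) is (2.2) with $u=w_n-\tau_nAw_n$.

Finally, $\langle Ap,y_n-p\rangle\ge0$, so $\langle Ay_n,y_n-p\rangle\ge0$ by pseudomonotonicity. Taking $x=p$ in (3.3) gives $\langle d_n,p-y_n\rangle\le0$, that is,

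$$\langle w_n-p,d_n\rangle\ge\langle w_n-y_n,d_n\rangle=\eta_n\|d_n\|^2.$$

Therefore

$$\|z_n-p\|^2=\|w_n-p\|^2-2\alpha\eta_n\langle w_n-p,d_n\rangle+\alpha^2\eta_n^2\|d_n\|^2\le\|w_n-p\|^2-\alpha(2-\alpha)\eta_n^2\|d_n\|^2.$$

This yields (3.4), since either $d_n=0$ or $\eta_n\ge1/2$. □

**Theorem 3.3** *Let $A:H\to H$ be Lipschitz continuous, and let it be pseudomonotone and sequentially weakly continuous on $\Omega$. If $VI(\Omega,A)\ne\emptyset$, then $VI(\Omega,A)$ has a unique element $p$ of least norm, and the sequence $\{x_n\}$ of Algorithm 1 converges strongly to $p$.*

*Proof* A norm-minimizing sequence in $VI(\Omega,A)$ has a weakly convergent subsequence. Its limit is a solution by Lemma 2.2, and has least norm by weak lower semicontinuity. Let $p$ be any solution of least norm, and put

$$c=\frac{a\alpha(2-\alpha)}{4},\qquad t_n=\frac{\alpha_n}{1-\beta_n},\qquad r_n=(1-t_n)\|w_n\|^2+\frac{c\|d_n\|^2}{\alpha_n}.$$

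By (a) and (f), $t_n\to0$. We establish two claims.

**Claim 1.** For every $n\ge1$,

$$\|x_{n+1}-p\|^2\le\Big(1-\frac{\alpha_n}{2}\Big)\|x_n-p\|^2+\alpha_n\Big(\|p\|^2-r_n+\frac{2\epsilon_n^2}{\alpha_n^2}\Big). \tag{3.5}$$

Write $x_{n+1}=(1-\beta_n)(1-t_n)w_n+\beta_nz_n$. We apply the convexity of $\|\cdot\|^2$, then (2.1) with $u=w_n-p$, $v=-p$, $t=t_n$, and then (3.4) with $\beta_n\ge a$:

$$\begin{aligned}
\|x_{n+1}-p\|^2&\le(1-\beta_n)\|(1-t_n)w_n-p\|^2+\beta_n\|z_n-p\|^2\\
&=(1-\beta_n-\alpha_n)\|w_n-p\|^2+\alpha_n\|p\|^2-\alpha_n(1-t_n)\|w_n\|^2+\beta_n\|z_n-p\|^2\\
&\le(1-\alpha_n)\|w_n-p\|^2+\alpha_n(\|p\|^2-r_n).
\end{aligned}$$

By (c), $\|w_n-p\|\le\|x_n-p\|+\epsilon_n$. Young's inequality then gives

$$\begin{aligned}
(1-\alpha_n)\|w_n-p\|^2&\le(1-\alpha_n)\Big[\Big(1+\frac{\alpha_n}{2}\Big)\|x_n-p\|^2+\Big(1+\frac{2}{\alpha_n}\Big)\epsilon_n^2\Big]\\
&\le\Big(1-\frac{\alpha_n}{2}\Big)\|x_n-p\|^2+\frac{2\epsilon_n^2}{\alpha_n},
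\end{aligned}$$

and (3.5) follows.

**Claim 2.** $\liminf_{n\to\infty}r_n\ge\|p\|^2$.

Otherwise, there is $\rho<\|p\|^2$ such that $r_n\le\rho$ and $t_n<1$ along a subsequence. All limits below are taken along it. Both terms of $r_n$ are then nonnegative, so

$$\|w_n\|^2\le\frac{\rho}{1-t_n}\to\rho,\qquad c\|d_n\|^2\le\rho\alpha_n\to0.$$

Passing to a further subsequence, we have $w_n\rightharpoonup q$ with $\|q\|^2\le\rho$. By (3.2), also $y_n\rightharpoonup q$. By (3.3) and Lemma 3.1, every $x\in\Omega$ satisfies

$$\langle Ay_n,x-y_n\rangle\ge-\frac{\|d_n\|\,\|x-y_n\|}{\tau_n}\to0.$$

Lemma 2.2 shows that $q\in VI(\Omega,A)$. As $\|q\|<\|p\|$, this contradicts the choice of $p$, and Claim 2 is proved.

By Claim 2 and (b), the last parenthesis in (3.5) has upper limit at most $0$. Lemma 2.3 with $s_n=\alpha_n/2$ now gives $x_n\to p$. Since $p$ was an arbitrary solution of least norm and $\{x_n\}$ has only one limit, $p$ is unique. □

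**Remark 3.4** The inertial step enters the proof only through $\|w_n-x_n\|\le\epsilon_n$. Theorem 3.3 therefore remains true for any choice of $w_n\in H$ satisfying this bound.

## 4 Comparison with earlier proofs

The algorithm is unchanged, so we refer to [6] for numerical experiments and compare the arguments instead. The proof in [10] concerns a related viscosity-type Tseng method. We include it to represent the shorter scheme based on [11].

| Step | Tian and Xu [6] | Tan and Qin [10] | This paper |
|---|---|---|---|
| Boundedness of $\{x_n\}$ | Separate induction | Separate induction | Not needed |
| Recursive estimates for $\Vert x_n-p\Vert^2$ | Two | Two | One |
| Nonmonotone error sequence | Two cases, using the lemmas of Maingé and Xu | Saejung–Yotkaew lemma | Xu's lemma alone, proved above |
| $x_{n+1}-x_n\to0$, at least along a subsequence | Needed | Needed | Not needed |
| Identification of weak limits | Perturbed test points, then Minty's lemma | Perturbed test points, then Minty's lemma | One line segment |
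| Identification of the strong limit | Projection onto the convex set $VI(\Omega,A)$ | Projection onto the convex set $VI(\Omega,A)$ | Comparison of norms |

The savings have two sources. First, the earlier recursions contain a term of the type $\langle p,p-x_{n+1}\rangle$. To control it, one must know beforehand that the iterates are bounded and that the residual vanishes along suitable indices. In (3.5), only the indices with $r_n<\|p\|^2$ can obstruct convergence, and along them both properties follow from the definition of $r_n$.

Second, the perturbation argument moves the test point in the direction of the operator value and may leave $\Omega$. Lemma 2.2 moves it along a segment inside $\Omega$. This avoids dividing by the norms of operator values, and it uses pseudomonotonicity only on $\Omega$.

## 5 Conclusion

We have reproved the strong convergence theorem of Tian and Xu under its original parameter conditions. The result covers solvable problems whose operator is Lipschitz continuous on $H$, and pseudomonotone and sequentially weakly continuous on $\Omega$. Only textbook Hilbert space facts are used without proof. The argument rests on the recursion (3.5) and on the observation that $r_n$ is asymptotically at least the squared norm of the smallest solution.
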